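# The Pareto fronts of the multiobjective location model involving sets as existing facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which trade-offs can occur between the distances from a new facility to $m\ge 3$ convex sets, when the normed space may be chosen freely. If all distances are measured in one norm, then convexity and the classical majority rule are the only restrictions. A corresponding description holds when each set has its own norm and these norms are equivalent.

We also study the least dimension in which all these trade-offs occur. With individual norms it is exactly $m+1$ for $m\ge 10$. With a common norm it is $m+\Theta(\log m)$. The lower bounds are obtained from the dual problem.

As applications, we describe the fronts of the biobjective Weber-minimax problem with unit weights and a common norm, and those of the multiobjective Weber problem with positive optimal values.

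**Keywords**: multiobjective location, Pareto front, majority theorem, conjugate duality, Weber problem, minimax problem

Wanka, Boţ and Vargyas [11] constructed a dual for the multiobjective location problem whose existing facilities are convex sets, each with its own norm. Their duality theorems describe the trade-offs of a given instance. In this paper we ask the inverse question: *which Pareto fronts can this model have, and in how many dimensions must the facilities lie to produce them?*

One restriction is classical. By Witzgall's majority theorem [12], a facility carrying at least half of the total weight is optimal for the Weber problem. Plastria [8], [9] extended this to asymmetric distances. We prove a converse for sets: every closed convex upper set that respects the majority rule comes from a location problem, and one polyhedral space of dimension $m+\lceil\log_2 m\rceil$ contains all the required instances. A front has dimension at most $m-1$, so the logarithm may look like a defect of the construction. We show that it is necessary up to a constant factor, and that it disappears when individual norms are allowed.

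Earlier work on the model takes the facilities as given. Efficient points for point facilities were described by Durier and Michelot [3]. Optimal solutions for sets were described by Nickel, Puerto and Rodríguez-Chía [7], and recently by Hieu and Cuong [6]. The closest realization theorem we know is that of Bryant, Huber, Moulton and Tupper [1], who characterize the set functions arising as generalized circumradii. We are not aware of an earlier description of the fronts or of the dimension they require.

The general results are then applied to two particular problems of [11]. The first is the Weber-minimax problem, which goes back to Halpern's cent-dian [4]. For unweighted point facilities, Han, Jerrett and Anshelevich [5] showed that both objectives can be approximated simultaneously within the factor $1+\sqrt2$. For $m\ge4$ unweighted convex sets with a common norm, the sharp factor turns out to be $(1+\sqrt m)/2$. The second is the multiobjective Weber problem.

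# 1 The location model and its upper image

Throughout, $m\ge3$, inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. A *model* consists of a real vector space $X$, pairwise equivalent norms $\gamma_1,\dots,\gamma_m$ on $X$, and nonempty convex sets $A_1,\dots,A_m\subseteq X$. It has a *common norm* if $\gamma_1=\dots=\gamma_m$. We put
$$d_j(x)=\inf_{a\in A_j}\gamma_j(x-a),\qquad d(x)=(d_1(x),\dots,d_m(x)),$$
and consider the problem
$$(P)\qquad \operatorname*{v-min}_{x\in X}\ d(x).$$

**Definition 1.** *The upper image of $(P)$ is $K=\operatorname{cl}(d(X)+\mathbb R^m_+)$. We say that the model realizes $K$, and that it realizes $K$ exactly if $K=d(X)+\mathbb R^m_+$.*

Upper images of other vector minimum problems are defined in the same way. In an exact realization, the minimal elements of $K$ form the Pareto front of $(P)$. In every realization, the optimal value of the Weber problem with weights $w\ge0$ is
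$$V(w)=\inf_{r\in K}\langle w,r\rangle .$$
The hypothesis $\bigcap_j\bar A_j=\emptyset$ of [11] is not needed here. It holds whenever $0\notin K$.

For $L\ge1$, let $h^j\in\mathbb R^m$ have $j$-th coordinate $-1$ and all other coordinates $L$. Let
$$C_L=\Big\{w\in\mathbb R^m_+:\ w_j\le L\sum_{i\ne j}w_i,\ \ j=1,\dots,m\Big\}.$$
Thus $C_1$ consists of the weights for which no facility has a strict majority.

**Definition 2.** *A nonempty closed convex set $K\subseteq\mathbb R^m_+$ with $K+\mathbb R^m_+=K$ is $L$-admissible if it satisfies the majority rule*
$$r\in K,\quad 0\le\tau\le r_j\quad\Longrightarrow\quad r+\tau h^j\in K .$$

The next statement is Witzgall's argument, written for sets.

**Proposition 1.** *If $\gamma_i\le L\gamma_j$ for all $i,j$, then the upper image is $L$-admissible.*

*Proof.* The functions $d_j$ are convex, so $K$ is convex. Let $r\in K$, $0\le\tau\le r_j$ and $\varepsilon>0$. Choose $x$ with $d(x)<r+\varepsilon\mathbf 1$, and $a\in A_j$ with $\gamma_j(a-x)<r_j+\varepsilon$. The point
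$$x'=x+\frac{\tau}{r_j+\varepsilon}(a-x)$$
satisfies $d_j(x')\le r_j+\varepsilon-\tau$, and $d_i(x')\le r_i+\varepsilon+L\tau$ for $i\ne j$. Now let $\varepsilon\to0$. □

**Proposition 2.** *Every nonempty intersection of $\mathbb R^m_+$ with half-spaces $\{r:\langle w,r\rangle\ge c\}$, $w\in C_L$, is $L$-admissible. Conversely, every $L$-admissible set satisfies*
$$K=\{r\in\mathbb R^m_+:\ \langle w,r\rangle\ge V(w)\ \text{ for all } w\in C_L\}.$$

*Proof.* The first assertion holds because $\langle w,h^j\rangle\ge0$ for $w\in C_L$.

For the second, let $s\in\mathbb R^m_+\setminus K$. By separation there is $w\ge0$ with $\langle w,s\rangle<V(w)$. If $w\notin C_L$, then $w_j>L\sum_{i\ne j}w_i$ for some $j$. Lower $w_j$ to $L\sum_{i\ne j}w_i$ and call the result $\hat w$. Then $\hat w\in C_L$ and $\langle\hat w,h^j\rangle=0$. For $r\in K$, the point $r+r_jh^j\in K$ has $j$-th coordinate zero, so
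$$\langle\hat w,r\rangle=\langle\hat w,r+r_jh^j\rangle=\langle w,r+r_jh^j\rangle\ge V(w).$$
Hence $\langle\hat w,s\rangle\le\langle w,s\rangle<V(w)\le V(\hat w)$. □

# 2 The case of a common norm

**Theorem 1.** *A set $K\subseteq\mathbb R^m_+$ is the upper image of a model with a common norm if and only if it is $1$-admissible. Every such set is realized exactly by closed convex sets in the space*
$$X=\mathbb R^k\times\mathbb R^m,\qquad \|(u,s)\|=\|u\|_\infty+2\|s\|_\infty,\qquad k=\lceil\log_2m\rceil .$$

*Proof.* Necessity is Proposition 1. Let $K$ be $1$-admissible. Choose distinct vectors $u_1,\dots,u_m\in\{-1,1\}^k$ and put
$$A_j=\{(r_ju_j,\,r):\ r\in K\}.$$
These sets are closed and convex, and $d(0,r)\le r$ for $r\in K$. It remains to prove that $d(x)\in K$ for every $x=(u,s)$.

For each $j$ choose $r^j\in K$ with
$$d_j(x)=\|u-r^j_ju_j\|_\infty+2\|s-r^j\|_\infty .$$
Among $r^1,\dots,r^m$, let $r$ be one nearest to $s$. Then $|r_j-r^j_j|\le2\|s-r^j\|_\infty$, and therefore
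$$t_j:=\|u-r_ju_j\|_\infty\le d_j(x),\qquad j=1,\dots,m.$$
For $i\neq j$, the vectors $u_i$ and $u_j$ have opposite signs in some coordinate. This gives
$$t_i+t_j\ge\|r_iu_i-r_ju_j\|_\infty=r_i+r_j .$$
If $t\ge r$, then $d(x)\in K$. Otherwise $\tau=r_j-t_j\in(0,r_j]$ for some $j$, and $t_i\ge r_i+\tau$ for all $i\ne j$. Thus $d(x)\ge t\ge r+\tau h^j\in K$. □

*Remark 1.* The term $2\|s\|_\infty$ acts as an exact penalty in the sense of Clarke [2]. It allows the $m$ points $r^j$ to be replaced by a single one.

*Remark 2.* A prescribed norm may impose further restrictions. For example, $K=\{r\ge0: r_i+r_j\ge2\text{ for } i\ne j\}$ is not realized by a common Euclidean norm. Indeed, there would be three points at mutual distances at least $2$ in balls of radius arbitrarily close to $1$.

# 3 The case of individual norms

**Theorem 2.** *A set $K\subseteq\mathbb R^m_+$ is the upper image of a model if and only if it is $L$-admissible for some $L\ge1$. Every such set is realized exactly in $\mathbb R^{m+1}$, with norms depending only on $m$ and $L$.*

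*Proof.* Necessity is again Proposition 1. Let $K$ be $L$-admissible and $\Delta=\{w\in C_L:\sum_jw_j=1\}$. For $w\in\Delta$ put
$$\sigma_j=\sum_{i<j}w_i-\sum_{i>j}w_i\in[-1,1].$$
Then $\sum_jw_j\sigma_j=0$. Since $w$ has at least two positive entries, $\sum_jw_j\sigma_j^2>0$. By compactness there is $\Lambda>0$ with $\Lambda\sum_jw_j\sigma_j^2\ge1$ on $\Delta$. Define
$$\beta_j=1+\frac{\sigma_j}{\Lambda\sum_iw_i\sigma_i^2}\in[0,2],\qquad \psi_j=\Lambda\beta_j\sigma_j-1 .$$
These numbers are bounded on $\Delta$, and they satisfy $\sum_jw_j\beta_j=1$ and $\sum_jw_j\psi_j=0$.

On $X=\mathbb R^m\times\mathbb R$ consider the affine functions
$$\varphi_j^w(s,u)=s_j-\beta_j\big(\langle w,s\rangle-V(w)\big)+\psi_ju,$$
with linear parts $q_j^w$. We have
$$\sum_jw_j\varphi_j^w\equiv V(w),\qquad \varphi_j^w(r,0)\le r_j\quad(r\in K).\tag{1}$$
Let $z^j\in\mathbb R^m$ have the coordinates $z^j_i=\Lambda\operatorname{sgn}(j-i)$, and put $e_j=(z^j,1)$. Since $z^j_j=0$ and $\langle w,z^j\rangle=\Lambda\sigma_j$, we get $q_j^w(e_j)=-1$ for every $w\in\Delta$. Hence
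$$\gamma_j(s,u)=\max\Big\{\|s-uz^j\|_\infty,\ \sup_{w\in\Delta}|q_j^w(s,u)|\Big\}$$
is a norm with $\gamma_j(e_j)=1$.

The function $g_j=\sup_{w\in\Delta}\varphi_j^w$ is finite by (1) and the boundedness of the $q_j^w$. It is convex and $1$-Lipschitz for $\gamma_j$, and $g_j(x+te_j)=g_j(x)-t$. Consequently, $A_j=\{g_j\le0\}$ is a nonempty closed convex set with $d_j=\max\{g_j,0\}$.

By (1), $d(r,0)\le r$ for $r\in K$, and $\langle w,d(x)\rangle\ge V(w)$ for all $x\in X$ and $w\in\Delta$. Proposition 2 now gives $d(x)\in K$. □

# 4 Duality at a vertex of the upper image

In this section $X$ is finite dimensional, and $\gamma_j^0$ is the dual norm of $\gamma_j$. We use strong duality for the Weber problem in the following form ([10, Theorem 16.4]; see also [11, Theorem 8]). For $w\in\operatorname{int}\mathbb R^m_+$ there exist $q_1,\dots,q_m\in X^*$ with
$$\sum_jw_jq_j=0,\qquad -\sum_jw_jd_j^*(q_j)=V(w).\tag{2}$$

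**Proposition 3.** *Let $w^1,\dots,w^m\in\operatorname{int}\mathbb R^m_+$ be linearly independent. Suppose that, near a point $v\in\operatorname{int}\mathbb R^m_+$, the upper image $K$ coincides with*
$$\{r:\ \langle w^p,r-v\rangle\ge0,\ p=1,\dots,m\}.$$
*Then there exist $q_j^p\in X^*$, $e_j\in X$, $\beta_j^p\ge0$ and a linear map $S:\mathbb R^m\to X$ such that, for all $j$ and $p$,*
$$\gamma_j^0(q_j^p)\le1,\quad\gamma_j(e_j)\le1,\quad q_j^p(e_j)=-1,\quad\sum_iw_i^pq_i^p=0,\quad\sum_{i:\,w^p_i>0}w_i^p\beta_i^p\le1,\tag{3}$$
$$q_j^p(Sz)=z_j-\beta_j^p\langle w^p,z\rangle\qquad(z\in\mathbb R^m).\tag{4}$$

*Proof.* By convexity, $V(w^p)=\langle w^p,v\rangle$. Take $q_j^p$ from (2) and put $\varphi_j^p=q_j^p-d_j^*(q_j^p)$. Then
$$\varphi_j^p\le d_j,\qquad\sum_jw_j^p\varphi_j^p\equiv\langle w^p,v\rangle.\tag{5}$$
Since $d_j$ is $1$-Lipschitz for $\gamma_j$, we have $\gamma_j^0(q_j^p)\le1$.

Consider the set of those $r$ for which some $x\in X$ satisfies $\varphi_j^p(x)\le r_j$ for all $j,p$. It is a projection of a polyhedron, hence closed, and so it contains $K$.

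Let $\rho^1,\dots,\rho^m$ be the basis dual to $w^1,\dots,w^m$, and choose $\delta>0$ with $v+\delta\rho^k\in K$ for all $k$. Let $x_0$ and $x_k$ be points of $X$ corresponding in this way to $v$ and $v+\delta\rho^k$. As $w^p$ is strictly positive, (5) forces
$$\varphi_j^p(x_0)=v_j,\qquad \varphi_j^p(x_k)=v_j+\delta\rho_j^k\quad(k\ne p).$$
Define $S\rho^k=(x_k-x_0)/\delta$ and $\beta_j^p=\rho_j^p-q_j^p(S\rho^p)\ge0$. Then (4) holds for each $z=\rho^k$, and thus for all $z$. Moreover, $\sum_jw_j^p\beta_j^p=1$.

Finally, choose $y_n\in X$ with $d(y_n)\le v+o(1)$. By (5), $\varphi_j^p(y_n)\to v_j$. Choose $a_n\in A_j$ with $\gamma_j(a_n-y_n)\le v_j+o(1)$, and let $e_j$ be a cluster point of $(a_n-y_n)/v_j$. Then $\gamma_j(e_j)\le1$. Since $\varphi_j^p(a_n)\le0$, we get $q_j^p(e_j)\le-1$, and equality follows from the norm bounds. □

Our obstructions involve weights that have few nonzero entries and are linearly dependent. We reach them through a sequence of vertices of a single set $K$.

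**Proposition 4.** *Let $w^1,\dots,w^m\in C_L\setminus\{0\}$ have last coordinate zero, repetitions being allowed. There is an $L$-admissible set $K$ with the following property. For every realization of $K$ in a finite dimensional space $X$, there exist $q_j^p\in X^*$, $e_j\in X$, $\beta_j^p\in[0,\infty]$, an $m$-dimensional subspace $\Gamma\subseteq\mathbb R^m\times X$ and an $(m-1)$-dimensional subspace $Y\subseteq X$ such that*

*(i) the relations (3) hold, so that $\beta_j^p<\infty$ whenever $w_j^p>0$;*

*(ii) for $(z,x)\in\Gamma$ we have $q_j^p(x)=z_j-\beta_j^p\langle w^p,z\rangle$ if $\beta_j^p<\infty$, and $\langle w^p,z\rangle=0$ if $\beta_j^p=\infty$;*

*(iii) $\big((q_1^1(x),\dots,q_m^1(x)),\,x\big)\in\Gamma$ for all $x\in Y$.*

*Proof.* Rescaling $w^p$ only rescales $\beta^p$, so we may assume $\sum_jw_j^p=1$. For $i=1,2,\dots$ put
$$t_i=2^{-i},\qquad v^i=(1+t_i^2,\dots,1+t_i^2,\ 5-4t_i),\qquad\omega=\Big(\frac1{m-1},\dots,\frac1{m-1},\frac12\Big).$$
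The vector $\omega$ lies in $\operatorname{int}C_L$, and hence so does $\tilde w^{p,i}=(1-t_i)w^p+t_i\omega$. For $k\ne i$,
$$\langle\tilde w^{p,i},v^k-v^i\rangle=(t_k-t_i)^2\ge\tfrac14\max\{t_i,t_k\}^2 .$$
Choose linearly independent $w^{1,i},\dots,w^{m,i}\in\operatorname{int}C_L$ with $\|w^{p,i}-\tilde w^{p,i}\|_1\le t_i^2/16$. Since $\|v^k-v^i\|_\infty\le2$, we obtain
$$\langle w^{p,i},v^k-v^i\rangle\ge t_k^2/8\qquad(k\ne i).\tag{6}$$
By (6) and Proposition 2, the set
$$K=\{r\in\mathbb R^m_+:\ \langle w^{p,i},r-v^i\rangle\ge0\ \text{ for all }p,i\}$$
is $L$-admissible. The vectors $w^{p,i}$ are bounded, so (6) also shows that near $v^k$ only the constraints with $i=k$ matter.

Given a realization, apply Proposition 3 at each $v^i$. This yields $q_j^{p,i}$, $e_j^i$, $\beta_j^{p,i}$ and $S_i$. Along a subsequence, the functionals and vectors converge, and the numbers converge in $[0,\infty]$. By compactness of Grassmannians, we may also assume that the graphs of $S_i$ converge to an $m$-dimensional subspace $\Gamma$, and that their parts over $(w^{1,i})^\perp$ converge to an $(m-1)$-dimensional subspace $\Gamma_0\subseteq\Gamma$.

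Since $w^{p,i}\to w^p$, assertion (i) follows. Each $(z,x)\in\Gamma$ is a limit of points $(z^i,S_iz^i)$, and by (4)
$$\beta_j^{p,i}\langle w^{p,i},z^i\rangle\to z_j-q_j^p(x).$$
This gives (ii). On $\Gamma_0$, the same relation gives $z_j=q_j^1(x)$ for all $j$. Thus $\Gamma_0$ projects injectively to $X$, and its image $Y$ satisfies (iii). □

# 5 The least dimension of the location model

Let $n_{\rm ind}(m)$ be the least $n$ such that every set in Theorem 2 has a realization of dimension at most $n$. Let $n_{\rm com}(m)$ be the least $n$ such that every $1$-admissible set has such a realization with a common norm. In both definitions the norms may depend on the set, and exactness is not required.

In the following proofs we omit the index $p$ when one weight vector $w=w^p$ is under consideration.

**Theorem 3.** *For $m\ge10$ we have $n_{\rm ind}(m)=m+1$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Proposition 4 with $L=2$ to the following ten vectors, repeated as necessary:

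- the vector $(1,1,1,0,\dots,0)$;
- for $1\le a<b\le3$ and $\rho\in\{\frac12,1,2\}$, the vector with $w_a=\rho$, $w_b=1$ and all other entries zero.

Suppose that the resulting set $K$ is realized with $\dim X\le m$. By adding coordinates and replacing the $A_j$ with cylinders, we may assume $\dim X=m$. Then $Y$ is a hyperplane.

*Case 1: the projection $\Gamma\to X$ is onto.* Choose $(z^j,e_j)\in\Gamma$ for $j=1,2,3$. For one of the ten vectors and $j$ in its support, put $\theta_j=w_j\beta_j$ and $\ell_j=\langle w,z^j\rangle$. From $q_j(e_j)=-1$, $\sum_iw_iq_i(e_j)=0$ and (ii), we get
$$\theta_j\ell_j=(1+z_j^j)w_j,\qquad\Big(1-\sum_{i:\,w_i>0}\theta_i\Big)\ell_j=0.\tag{7}$$
For the three vectors supported on $\{a,b\}$, this implies
$$(1+z_a^a)w_a\ell_b+(1+z_b^b)w_b\ell_a-\ell_a\ell_b=0 .$$
The left side is the quadratic form
$$z_a^b\,w_a^2+z_b^a\,w_b^2+\big[(1+z_a^a)(1+z_b^b)-1-z_b^az_a^b\big]w_aw_b .$$
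It vanishes on three distinct lines, so it is zero. Hence $z_a^b=z_b^a=0$ and $(1+z_a^a)(1+z_b^b)=1$ for all three pairs. The numbers $1+z_j^j$, $j=1,2,3$, are therefore all equal to $1$ or all equal to $-1$.

Now apply (7) to $(1,1,1,0,\dots,0)$, for which $\ell_j=z_j^j$. The first alternative gives $0=1$. The second gives $\theta_1=\theta_2=\theta_3=\frac12$, contrary to the last relation in (3).

If the projection is not onto, there is $(\kappa,0)\in\Gamma$ with $\kappa\ne0$. Among $\kappa_1,\kappa_2,\kappa_3$, either two are nonzero or two are zero.

*Case 2: $\kappa_a\kappa_b\ne0$ for some $a<b\le3$.* Consider the three vectors supported on $\{a,b\}$. By (ii), $\kappa_a=\beta_a\langle w,\kappa\rangle$. Hence, for $(z,x)\in\Gamma$,
$$\langle w,\kappa\rangle\,q_a(x)=\kappa_bz_a-\kappa_az_b .$$
The right side does not depend on $\rho$. So the three functionals $\langle w,\kappa\rangle q_a$ agree on the hyperplane $Y$, and they lie on a line in $X^*$.

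On the other hand, $\rho q_a+q_b=0$ gives $q_a(e_b)=1/\rho$. The values of these functionals at $e_a$ and $e_b$ are therefore
$$\big(-\kappa_a\rho-\kappa_b,\ \ \kappa_a+\kappa_b/\rho\big),\qquad\rho\in\{\tfrac12,1,2\}.$$
These are three distinct points of a hyperbola, so they are not collinear. This is a contradiction.

*Case 3: $\kappa_a=\kappa_b=0$ for some $a<b\le3$.* Choose $j$ with $\kappa_j\ne0$. Each of the three vectors supported on $\{a,b\}$ has $\langle w,\kappa\rangle=0$, so (ii) forces $\beta_j=\infty$. Thus $\langle w,z\rangle=0$ on $\Gamma$ for all three, which means $z_a=z_b=0$ on $\Gamma$.

By (ii), $q_a$ and $q_b$ vanish on the hyperplane $Y$. Since $q_a(e_a)=q_b(e_b)=-1$, they are nonzero and do not depend on $\rho$. This contradicts $\rho q_a+q_b=0$. □

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $m$,*
$$m+c\log m\ \le\ n_{\rm com}(m)\ \le\ m+\lceil\log_2m\rceil .$$

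*Proof.* The upper bound is Theorem 1. Put $N=\lfloor m^{1/3}\rfloor$. We take the weight vector with entries $(1,1)$ on each pair from $\{1,\dots,N\}$, and the weight vectors with entries
$$(1,1,1),\qquad(4,5,1),\qquad(1,5,4)$$
on each increasing triple from $\{1,\dots,N\}$. All other entries are zero. These are $N(N-1)^2/2\le m$ elements of $C_1$, so after repetitions Proposition 4 applies with $L=1$.

If the lower bound fails, then along a sequence $m\to\infty$ the resulting sets have realizations with a common norm and
$$\dim X/Y=\dim X-m+1=o(\log N).$$

*Step 1: relations between nearby vectors.* Put $D_{jk}=1-q_j^1(e_k)$. For a weight vector $w=w^p$ and $j,k$ in its support, put
$$E_{jk}=1-q_j^p(e_k),\qquad y_k=\sum_iw_iD_{ik}.$$
Since the norm is common, (3) gives
$$D_{jk},E_{jk}\in[0,2],\quad D_{jj}=E_{jj}=2,\quad\beta_j\in[0,1],\quad\sum_jw_jE_{jk}=\sum_jw_j.\tag{8}$$
By (ii) and (iii), the functional $q_j^p-q_j^1+\beta_j\sum_iw_iq_i^1$ vanishes on $Y$. Its norm is at most $12$. Evaluating it at $e_j-e_k$, we obtain
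$$\big|E_{jk}-D_{jk}-\beta_j(y_j-y_k)\big|\le12\operatorname{dist}(e_j-e_k,Y).\tag{9}$$

*Step 2: choice of a triple.* Fix $\eta>0$. By the usual volume estimate, the unit ball of $X/Y$ can be partitioned into at most $(1+4/\eta)^{\dim X/Y}=N^{o(1)}$ sets of diameter at most $\eta$. As $m\to\infty$, one of these sets contains $e_j+Y$ for an unbounded number of indices $j\le N$.

Colour each pair $j<k$ of such indices by $(\lfloor D_{jk}/\eta\rfloor,\lfloor D_{kj}/\eta\rfloor)$. The number of colours depends only on $\eta$. By Ramsey's theorem there is a monochromatic triple once $m$ is large. Rename its indices $1<2<3$.

Now let $\eta\to0$, choosing such an $m$ and such a triple for each $\eta$. Pass to a subsequence on which all the bounded quantities belonging to the triple converge. In the limit there are $\mu,\nu\in[0,2]$ with
$$D_{jk}=\mu\quad(j<k),\qquad D_{jk}=\nu\quad(j>k).$$
For each listed weight vector supported in the triple, (8) still holds, and (9) becomes
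$$E_{jk}=D_{jk}+\beta_j(y_j-y_k).\tag{10}$$
The list is invariant under reversing the triple, so we may assume $\mu\le\nu$.

*Step 3: the limit system has no solution.* For $w=(1,1,0)$, the last equation in (8) with $k=2$ gives $E_{12}=0$. By (10), $\mu+\beta_1(\nu-\mu)=0$, and so $\mu=0$.

For $w=(1,1,1)$ we have $y=(2+2\nu,\,2+\nu,\,2)$. Hence $E_{21}\le\nu$ and $E_{31}\le\nu$. Since $E_{21}+E_{31}=1$ by (8), it follows that $\nu\ge\frac12$.

For $w=(4,5,1)$ we have $y=(8+6\nu,\,10+\nu,\,2)$. By (8), $4E_{12}+E_{32}=0$, so $E_{32}=0$. By (10), $\nu=\beta_3(8+\nu)$, and in particular $\beta_3>0$. But then
$$0\le E_{31}=\nu-\beta_3(6+6\nu)=\beta_3(2-5\nu),$$
which contradicts $\nu\ge\frac12$. □

*Remark 3.* By Theorem 2, the sets used in this proof are realized in $\mathbb R^{m+1}$ with individual norms. The logarithmic term is thus caused entirely by requiring a common norm. We have not determined the best constant $c$, nor $n_{\rm ind}(m)$ for $m\le9$.

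# 6 The fronts of the biobjective Weber-minimax problem

In this section the norm is common and all weights equal one. We consider
$$(P_{WM})\qquad\operatorname*{v-min}_{x\in X}\ \Big(\sum_jd_j(x),\ \max_jd_j(x)\Big).$$
By compactness, its upper image is
$$T=\Big\{(s,t):\ \sum_jr_j\le s\ \text{ and }\ \max_jr_j\le t\ \text{ for some }r\in K\Big\}.$$

**Theorem 5.** *A set $T\subseteq\mathbb R^2_+$ is the upper image of some problem $(P_{WM})$ with $m$ facilities if and only if it is nonempty, closed and convex, $T+\mathbb R^2_+=T$, and every $(s,t)\in T$ satisfies*

*(a) $(s,s)\in T$ and $(mt,t)\in T$;*

*(b) $\big(s+(m-2)(t-\frac s2),\ \frac s2\big)\in T$ whenever $\frac s2\le t\le s$.*

*Proof.* For necessity, only (b) needs an argument. Let $r\in K$ correspond to $(s,t)$, and let $r_j$ be its largest entry. If $r_j\le s/2$, there is nothing to prove. Otherwise put $\tau=r_j-s/2\le t-s/2$. The point $r+\tau h^j\in K$ has all entries at most $s/2$ and sum at most $s+(m-2)\tau$.

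Conversely, for $\lambda\in\mathbb R^2_+$ let $H(\lambda)=\inf_{(s,t)\in T}(\lambda_1s+\lambda_2t)$, and put
$$\delta=\min\{\lambda_2,(m-2)\lambda_1\},\qquad w(\lambda)=\lambda_1\mathbf 1+\Big(\frac{\lambda_2+\delta}2,\frac{\lambda_2-\delta}2,0,\dots,0\Big).$$
Then $w(\lambda)\in C_1$. Define
$$K=\{r\in\mathbb R^m_+:\ \langle w(\lambda),r\rangle\ge H(\lambda)\ \text{ for all }\lambda\in\mathbb R^2_+\}.$$
For $r\in K$ we have $\lambda_1\sum_jr_j+\lambda_2\max_jr_j\ge\langle w(\lambda),r\rangle\ge H(\lambda)$ for all $\lambda$. By separation, $(\sum_jr_j,\max_jr_j)\in T$.

Now let $(s,t)\in T$. We need $r\in K$ with sum at most $s$ and maximum at most $t$. By (a) we may assume $t\le s\le mt$.

If $s\ge2t$, take $r=(t,t,\rho,\dots,\rho)$ with $\rho=(s-2t)/(m-2)\le t$. Then $\langle w(\lambda),r\rangle=\lambda_1s+\lambda_2t\ge H(\lambda)$.

If $s<2t$, take $r=(t,s-t,0,\dots,0)$. Then
$$\langle w(\lambda),r\rangle=\lambda_1s+\lambda_2\frac s2+\delta\Big(t-\frac s2\Big).$$
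This is the value of the linear form $\lambda$ at $(s,t)$ or at the point in (b), so it is again at least $H(\lambda)$.

In both cases $r\in K$. Finally, $K$ is $1$-admissible by Proposition 2, and Theorem 1 realizes it. □

**Theorem 6.** *Let $m\ge4$, and let $s^*$ and $t^*$ be the infima of the two objectives of $(P_{WM})$. Then $(\alpha s^*,\alpha t^*)\in T$ for $\alpha=(1+\sqrt m)/2$. No smaller $\alpha$ works for all such problems with $m$ facilities.*

*Proof.* By (a) and closedness, $T$ contains $(s^*,s^*)$ and $(mt^*,t^*)$. We may assume $t^*>0$. Put $a=mt^*/s^*\ge1$ and $b=s^*/t^*\ge1$, so that $ab=m$. The segment between the two points contains $\alpha'(s^*,t^*)$, where
$$\alpha'=\frac{ab-1}{a+b-2}\le\frac{m-1}{2\sqrt m-2}=\frac{1+\sqrt m}2 .$$

For sharpness, take
$$T=\{(s,t):\ s\ge\sqrt m,\ \ t\ge1,\ \ s+\sqrt m\,t\ge m+\sqrt m\}.$$
It contains $(\sqrt m,\sqrt m)$ and $(m,1)$, which gives (a). Condition (b) holds because $\sqrt m/2\ge1$ and $m-2\ge\sqrt m$. So $T$ occurs by Theorem 5. Here $(s^*,t^*)=(\sqrt m,1)$, and $(\alpha\sqrt m,\alpha)\in T$ requires $\alpha\ge(1+\sqrt m)/2$. □

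*Remark 4.* The upper bound uses only convexity and the comparison of the sum with the maximum. Theorem 6 says that, for sets, the triangle inequality cannot improve it. For points it does, by the bound $1+\sqrt2$ of [5]. In particular, for $m\ge15$ Theorem 1 becomes false if the $A_j$ are required to be points.

# 7 The fronts of the multiobjective Weber problem

Let $l\ge2$, and let $W$ be an $l\times m$ matrix with positive entries. We consider
$$(P_W)\qquad\operatorname*{v-min}_{x\in X}\ W d(x).$$
Its objectives have positive infima exactly when $0\notin K$. If the number of facilities is free, the majority rule no longer restricts the front.

**Theorem 7.** *A set $T\subseteq\mathbb R^l$ is the upper image of some problem $(P_W)$ with $0\notin K$ if and only if $T=B+\mathbb R^l_+$ for a nonempty compact convex set $B\subseteq\operatorname{int}\mathbb R^l_+$. Every such $T$ occurs with $m=l+1$ facilities and a common norm.*

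*Proof.* The upper image of $(P_W)$ is $\operatorname{cl}(WK+\mathbb R^l_+)$. Fix $r^0\in K$. Since $W$ is positive, there is $R\ge\sum_jr^0_j$ such that $Wr\ge Wr^0$ whenever $r\ge0$ and $\sum_jr_j\ge R$. Then $B=W\big(K\cap\{r:\sum_jr_j\le R\}\big)$ has the required properties.

Conversely, let $B$ be given and $m=l+1$. Let the $i$-th row of $W$ have the entries $1+\varepsilon$ in positions $i$ and $m$, and $\varepsilon$ elsewhere. Each row lies in $C_1$, so $Wh^j\ge0$ for all $j$. Let $W_0$ be the left $l\times l$ block of $W$. It tends to the identity as $\varepsilon\to0$, so by compactness $W_0^{-1}B\subseteq\mathbb R^l_+$ for small $\varepsilon>0$.

For such an $\varepsilon$, the set
$$K=\{r\in\mathbb R^m_+:\ Wr\in B+\mathbb R^l_+\}$$
is $1$-admissible, does not contain $0$, and satisfies $B\subseteq WK\subseteq B+\mathbb R^l_+$. Theorem 1 completes the proof. □
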